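# A Short Proof of the Large-scale Limit of ResNet Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaintron, Chizat and Maass proved that a ResNet of depth $L$, hidden width $M$ and embedding dimension $D$, trained by a bounded number of clipped gradient steps, stays within $O\big(\frac1L+\sqrt{\frac{D}{LM}}+\frac1{\sqrt D}\big)$ of its infinite-size limit. We give a short proof of this theorem, with the same rate and the same dependence on the failure probability, for subgaussian initializations and any fixed number of samples. It includes the large-depth part, which the original imports from a companion paper, and it quotes only textbook results.

Eliminating the weights turns the whole training run into one triangular integral equation for the forward and backward states. This equation is stable as soon as the initial weight matrices have their typical operator norms. It is then enough to insert the limit into it and bound the residual. No propagation of chaos or cavity expansion is needed. An appendix, which the main proof does not use, removes the clipping and the shape constraints with no logarithmic loss.

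## 1 Introduction

Infinite-size limits are one of the few tools for predicting how training behaves as a neural network grows. For residual networks (ResNets) the limit involves three sizes: the depth $L$, the hidden width $M$ and the embedding dimension $D$. Chaintron, Chizat and Maass [CCM26a, Theorem 1.1] established the joint limit in a feature-learning regime, at a rate that matches their experiments on hidden states.

Existing proofs reach the limit in stages, and each stage compares two training dynamics. Here we make a single comparison. The finite network is a stable scheme, and the limit solves that scheme up to the announced error.

### 1.1 Clipped gradient descent on ResNets

**ResNets with two-layer blocks.** We divide the hidden states and all the weights of [CCM26a] by $\sqrt D$. RMS norms then become Euclidean norms, and outputs are unchanged. Fix inputs $x_1,\dots,x_N\in\mathbb R^{d_{\rm in}}$, losses $\mathrm{loss}_i:\mathbb R^{d_{\rm out}}\to\mathbb R$ and a horizon $K$. At step $k\le K$, neuron $j\le M$ of layer $\ell\le L$ has weights $u_k^{j,\ell},v_k^{j,\ell}\in\mathbb R^D$. The forward and backward passes are

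$$h^0_{k,i}=W_{\rm in}x_i,\qquad h^\ell_{k,i}=h^{\ell-1}_{k,i}+\frac1{LM}\sum_{j=1}^M\rho(p^{j,\ell}_{k,i})\,v_k^{j,\ell},\qquad y_{k,i}=W_{\rm out}^\top h^L_{k,i},\tag{1.1}$$

$$b^L_{k,i}=W_{\rm out}\nabla\mathrm{loss}_i(y_{k,i}),\qquad b^{\ell-1}_{k,i}=b^\ell_{k,i}+\frac1{LM}\sum_{j=1}^M\rho'(p^{j,\ell}_{k,i})\,\mathrm{cl}_b(q^{j,\ell}_{k,i})\,u_k^{j,\ell}.\tag{1.2}$$

**Training dynamics.** For a neuron of layer $\ell$, drop the indices $j,\ell$ and write $h_{k,i}=h^{\ell-1}_{k,i}$ and $b_{k,i}=b^\ell_{k,i}$. Its pre-activations and updates are

$$\begin{aligned}p_{k,i}&=u_k\cdot h_{k,i},&\qquad u_{k+1}&=u_k-\frac{\eta_u}N\sum_{i}\rho'(p_{k,i})\,\mathrm{cl}_u(q_{k,i})\,h_{k,i},\\ q_{k,i}&=v_k\cdot b_{k,i},& v_{k+1}&=v_k-\frac{\eta_v}N\sum_{i}\rho(p_{k,i})\,b_{k,i}.\end{aligned}\tag{1.3}$$

Bounded clips $\mathrm{cl}_u,\mathrm{cl}_b$ give clipped gradient descent, and $\mathrm{cl}_u=\mathrm{cl}_b=\mathrm{id}$ gives plain gradient descent (GD). The clips originate in [Chi25]. We apply them to $q$, as [GR26, §2.2] does for the weight update; Appendix A also covers clips applied to $\rho'(p)q$. As in the original theorem, the embeddings $W=(W_{\rm in},W_{\rm out})$ are not trained.

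**Assumption 1.**

1. The activation $\rho$ is $C^4$, with bounded derivatives of orders 1 to 4. The clips are $C^3$, with bounded derivatives of orders 1 to 3. Each $\nabla\mathrm{loss}_i$ is Lipschitz.
2. The initial neurons $\zeta^{j,\ell}=(u_0^{j,\ell},v_0^{j,\ell})\in\mathbb R^{D\times2}$ are i.i.d. with law $\pi$. Their entries are independent, centered and uniformly subgaussian, with variance $\sigma_u^2$ in the first column and $\sigma_v^2$ in the second.
3. The rows of $\sqrt D\,W$ are i.i.d. copies of a fixed subgaussian vector $w=(w_{\rm in},w_{\rm out})$, independent of the neurons. The coordinates of $w$ may be dependent.

### 1.2 Main limit theorem

For $\delta\in(0,1)$, set

$$\tau=1+\log(1/\delta),\qquad \varepsilon=\frac1L+\sqrt{\frac D{LM}}+\frac\tau{\sqrt D}.$$

**Theorem 1.1** (Large-scale limit, [CCM26a, Theorem 1.1]). *Let Assumption 1 hold with bounded clips, and let $C_0>0$. There are deterministic vectors $\bar y_{k,i}$, real processes $(H_{k,i}(s))_{s\in[0,1]}$ that are functions of $w$, and constants $c_1,c_2>0$ with the following property.*

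*Let $H^{(D)}_{k,i}(s)\in\mathbb R^D$ collect the $D$ independent copies of $H_{k,i}(s)$ built from the rows of $\sqrt D\,W$. If $\log L\vee D\le C_0M$ and $c_1\varepsilon\le c_2$, then with probability at least $1-\delta$,*

$$\max_{k\le K,\ i\le N,\ \ell\le L}\ |y_{k,i}-\bar y_{k,i}|\ \vee\ \big|h^\ell_{k,i}-D^{-1/2}H^{(D)}_{k,i}(\ell/L)\big|\ \le\ c_1\varepsilon .$$

Three comments on the statement:

- *(Hypotheses.)* We use one derivative fewer than [CCM26a], both for $\rho$ and for the clips. The proof is written for general $N$ and allows $c_2=c_1$.
- *(The limit.)* It is defined in Section 2.2. Section 4.2 checks that, without clips, it is the solution of the limit system of [CCM26a].
- *(The Mean ODE.)* The same lemmas prove the large-$D$ limit of the unclipped Mean ODE, which is the main technical result of [CCM26a]. It appears below as Theorem 2.2.

### 1.3 Related work

**The large-depth limit.** Chizat [Chi25, Theorem 3] compares the ResNet with a Mean ODE in $\mathbb R^D$, and identifies the first two terms of $\varepsilon$ as Euler and Monte-Carlo errors. His method couples each neuron with an independent limiting copy and propagates errors on the weights and on both passes. Gibson and Reisinger [GR26] obtain a faster rate for the outputs under further assumptions.

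**The large-$D$ limit.** The proof in [CCM26a] starts from Chizat's theorem. It constructs the limit by a McKean–Vlasov fixed point, and then combines propagation of chaos, a cavity expansion and a quantitative central limit theorem.

In [CCM26b], the same authors use rotation invariance to show that the limit is a Gaussian Mean ODE of dimension at most $d_{\rm in}+d_{\rm out}$. Their convergence proof has three parts: a strengthened form of Chizat's theorem, a Gaussianization of the dynamics by Lindeberg replacement, and stability with respect to the embeddings. It covers much more general data and needs neither clipping nor $D\lesssim M$. Its sampling term carries a power of $\log(LM/\delta)$ (see [GR26, §1.1]), so it does not by itself give the rate of Theorem 1.1.

**What is borrowed and what is simplified.** The description of the limit, the rotation argument and the integration by parts of Section 4.2 are found in [CCM26b]. Expressing a neuron through its initial projections is the skeleton idea of [CCM26a], and we use it in the "history" form of [GR26]. Lindeberg's method [Lin22, Cha06] appears in both [CCM26a] and [CCM26b]. Deducing convergence from stability and consistency is classical [LR56].

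The simplification comes from Lemma 3.2. With bounded clips, the averaged velocity is a Lipschitz function of the history under a second-moment condition alone, and the *empirical* law of one layer satisfies that condition. Stability is therefore a deterministic property of the finite network. Trained weights are never compared, and no intermediate dynamics has to be solved. The sampling and Lindeberg estimates are made along a path that does not depend on the neurons, so they involve only independent variables.

### 1.4 Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\theta$ always denotes a unit vector. A matrix $X$ has columns $X_a$ and rows $X_{d\cdot}$, and $X_{<a}$ consists of the columns before $a$. Paths are bounded measurable functions on $[0,1]$, with $\|X\|=\sup_s|X(s)|$.

Constants $C$ depend only on $K$, $C_0$, the data, the learning rates and the quantities in Assumption 1. Constants $C_R$ may also depend on $R$. Neither depends on $L,M,D$ or $\delta$.

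We use the following facts from [Ver18, Chapters 2 and 4], in which $C$ is absolute.

- **(S1)** Independent centered $Z_j$ satisfy $\|\sum_j t_jZ_j\|_{\psi_2}\le C|t|\max_j\|Z_j\|_{\psi_2}$. Also $\|Z\|_{L^p}\le C\sqrt p\,\|Z\|_{\psi_2}$ for $p\ge1$, and $\|Z^2\|_{\psi_1}=\|Z\|_{\psi_2}^2$.
- **(S2)** If $Z$ is centered and $\|Z\|_{\psi_1}\le1$, then $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2}$ for $|\lambda|\le1/C$. The mean of $n$ independent such variables has modulus at most $C(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$.
- **(S3)** The unit sphere of $\mathbb R^n$ has a $\frac12$-net of size at most $5^n$ and a $\frac14$-net of size at most $9^n$. Maximizing a seminorm over the first, or a bilinear form over pairs from the second, loses at most a factor 2.
- **(S4)** A $D\times M$ matrix with independent centered entries of $\psi_2$-norm at most 1 has operator norm at most $C(\sqrt D+\sqrt M+\sqrt t)$ with probability at least $1-2e^{-t}$.

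## 2 One equation for the network and its limits

### 2.1 The skeleton field

A *history* is a matrix $X$ with $r=2N(K+1)$ columns, labelled in the order in which they are computed:

$$h_{0,1},\,b_{0,1},\,\dots,\,h_{0,N},\,b_{0,N},\,h_{1,1},\,b_{1,1},\,\dots,\,h_{K,N},\,b_{K,N}.$$

The columns are arbitrary vectors. Their dimension is also arbitrary, and no constant in Sections 3 and 4 depends on it.

**Definition 2.1** (Skeleton field). Given a history $X$ and a neuron $\zeta=(u_0,v_0)$, run (1.3). Let $f(X,\zeta)$ be the matrix whose column is $\rho(p_{k,i})v_k$ in position $h_{k,i}$, and $\rho'(p_{k,i})\mathrm{cl}_b(q_{k,i})u_k$ in position $b_{k,i}$. For a law $\mu$ on neurons, set

$$F^\mu(X)=\int f(X,\zeta)\,\mu(\mathrm d\zeta).$$

Given a depth $L$, embeddings $W$ and laws $(\mu_t)_{t\in[0,1]}$ that are constant on each layer, define an operator on paths of histories by

$$(\mathcal TX)_a(s)=\beta_a(X)+\int_{I_a(s)}F_a^{\mu_t}(X(t))\,\mathrm dt,\tag{2.1}$$

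where

$$\begin{aligned}&\beta_a(X)=W_{\rm in}x_i,&&I_a(s)=[0,\lfloor Ls\rfloor/L]&&\text{in position }h_{k,i},\\ &\beta_a(X)=W_{\rm out}\nabla\mathrm{loss}_i\big(W_{\rm out}^\top h_{k,i}(1)\big),&&I_a(s)=[\lceil Ls\rceil/L,1]&&\text{in position }b_{k,i}.\end{aligned}$$

We also allow $L=\infty$. In that case $\mu_t$ is constant and the intervals are $[0,s]$ and $[s,1]$. The system is *triangular*: $F_a^\mu$ involves only the columns up to $a$, and $\beta_a$ only those before $a$.

**The ResNet.** Let $\mathcal T_{\rm net}$ be the operator in which $\mu_t$ is the empirical law of the $M$ initial neurons of layer $\lceil Lt\rceil$. Put $h_{k,i}(s)=h_{k,i}^{\lfloor Ls\rfloor}$ and $b_{k,i}(s)=b_{k,i}^{\lceil Ls\rceil}$. On $(\frac{\ell-1}L,\frac\ell L)$ this path equals $(h^{\ell-1},b^\ell)$, the history along which layer $\ell$ is trained. So (1.1)–(1.3) say exactly that it is a fixed point of $\mathcal T_{\rm net}$.

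**The Mean ODE.** Let $\mathcal T_{\rm ode}$ be the operator with the same $W$, with $L=\infty$ and with $\mu_t=\pi$. Its fixed point is the Mean ODE dynamics of [Chi25, CCM26a].

### 2.2 Limit dynamics and quantitative convergence

Let $\xi=(\xi_1,\dots,\xi_m)$ be an orthonormal basis in $L^2$ of the span of the coordinates of $w$. If $w=0$, take $m=1$ and $\xi=1$. Then $\xi$ is subgaussian, $\mathbb E\,\xi\xi^\top=\mathrm{Id}$, and $w=\bar W^\top\xi$ for a deterministic matrix $\bar W=(\bar W_{\rm in},\bar W_{\rm out})$. Consequently

$$W=\Xi\,\bar W,$$

where the rows of $\Xi\in\mathbb R^{D\times m}$ are independent copies of $\xi/\sqrt D$.

Let $\gamma_m=\mathcal N(0,\sigma_u^2\mathrm{Id}_m)\otimes\mathcal N(0,\sigma_v^2\mathrm{Id}_m)$. The *limit dynamics* $\bar X=(\bar h_{k,i},\bar b_{k,i})$ is the fixed point of (2.1) in dimension $m$, with $L=\infty$, law $\gamma_m$ and embeddings $\bar W$. It exists and is unique by Proposition 4.1. The objects in Theorem 1.1 are

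$$H_{k,i}(s)=\xi\cdot\bar h_{k,i}(s),\qquad \bar y_{k,i}=\bar W_{\rm out}^\top\bar h_{k,i}(1).$$

In particular, $D^{-1/2}H^{(D)}_{k,i}=\Xi\bar h_{k,i}$.

**Theorem 2.2** (Large-$D$ limit, [CCM26a, Theorem 2.5]). *Let Assumption 1 hold, with clips that may be unbounded. Let $X$ be the Mean ODE dynamics and $y_{k,i}=W_{\rm out}^\top h_{k,i}(1)$ its outputs. For all $D\ge1$ and $\delta\in(e^{-D},1)$, with probability at least $1-\delta$,*

$$\|X-\Xi\bar X\|+\max_{k,i}|y_{k,i}-\bar y_{k,i}|\le C\tau/\sqrt D.$$

*If $w$ is bounded, this holds for all $\delta\in(0,1)$.*

**Organisation of the proofs.** Section 3 shows that $F^\mu$ is locally Lipschitz. Section 4 deduces that approximate fixed points of (2.1) are close to the true one. Section 5 shows that $\Xi\bar X$ is an approximate fixed point and concludes.

## 3 Estimates on the skeleton field

We call *coefficients* the scalars $\rho(p_{k,i})$, $\rho'(p_{k,i})\mathrm{cl}_u(q_{k,i})$ and $\rho'(p_{k,i})\mathrm{cl}_b(q_{k,i})$.

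**Lemma 3.1** (Structure). *Each coefficient $\varphi$ is a $C^3$ function of $z=\zeta^\top X\in\mathbb R^{2\times r}$ and $\Gamma=X^\top X\in\mathbb R^{r\times r}$, and this function is the same in every dimension. Moreover,*

$$f(X,\zeta)=\zeta\,\Phi(z,\Gamma)+X\,\Psi(z,\Gamma),\tag{3.1}$$

*where the nonzero entries of $\Phi$ are coefficients, and those of $\Psi$ are constant multiples of products of two coefficients. There is a fixed integer $\kappa\ge0$ such that, for $|X|\le R$ and $j=1,2,3$,*

$$|\varphi|\le C_R(1+|z|),\qquad|\nabla_z^j\varphi|\le C_R(1+|z|)^\kappa,\qquad|\nabla_\Gamma\varphi|\le C_R(1+|z|)^{\kappa+1}.\tag{3.2}$$

*If the clips are bounded, one can take $\kappa=0$, and we do so.*

*Proof.* Summing (1.3) gives

$$u_k=u_0-\frac{\eta_u}N\sum_{k'<k,\,i'}\rho'(p_{k',i'})\,\mathrm{cl}_u(q_{k',i'})\,h_{k',i'},\qquad v_k=v_0-\frac{\eta_v}N\sum_{k'<k,\,i'}\rho(p_{k',i'})\,b_{k',i'}.\tag{3.3}$$

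Multiplying by a coefficient gives (3.1).

Now take the inner products of (3.3) with $h_{k,i}$ and $b_{k,i}$. Each of $p_{k,i},q_{k,i}$ is an entry of $z$, plus a fixed linear combination of products of an entry of $\Gamma$ with a coefficient from an earlier step. This defines the coefficients recursively as functions of $(z,\Gamma)$.

As functions of $(p,q)$, the three expressions $\rho(p)$, $\rho'(p)\mathrm{cl}_u(q)$ and $\rho'(p)\mathrm{cl}_b(q)$ grow at most linearly. By induction on $k$, so do $p_{k,i}$, $q_{k,i}$ and the coefficients as functions of $z$. The derivatives of orders 1 to 3 of the three expressions are bounded when the clips are bounded, and are $O(1+|q|)$ in general. The chain rule and a second induction on $k$ give the remaining bounds. The extra power in the last bound comes from differentiating the explicit entry of $\Gamma$, which leaves a coefficient. ∎

In particular, for $|X|\le R$,

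$$|\theta^\top f(X,\zeta)|\le C_R\big(1+|\zeta^\top X|+|\zeta^\top\theta|\big)^2.\tag{3.4}$$

Say that $\mu$ is *$R$-regular* if $\int|\zeta^\top\theta|^{\kappa+2}\mu(\mathrm d\zeta)\le R$ for every unit vector $\theta$. By (S1), the laws $\pi$, $\gamma_m$ and $\gamma_D$ are $C$-regular.

**Lemma 3.2** (Dimension-free bounds). *Let $\mu$ be $R$-regular.*

1. *On $\{|X|\le R\}$, the map $F^\mu$ is bounded by $C_R$ and is $C_R$-Lipschitz.*
2. *If $|X_{<a}|\le R$, then $|F^\mu_a(X)|\le C_R(1+|X_a|)$.*

*Proof.* (1) Integrating (3.4) and maximizing over $\theta$ gives boundedness.

Next differentiate with respect to $X$ in a direction $E$ with $|E|=1$, so that $\dot z=\zeta^\top E$ and $|\dot\Gamma|\le2R$. Put $\omega=1+|\zeta^\top X|+|\zeta^\top E|+|\zeta^\top\theta|$. By (3.2), each coefficient satisfies $|\varphi|\le C_R\omega$ and $|\dot\varphi|\le C_R\omega^{\kappa+1}$. Hence

$$|\theta^\top\dot f|=|\theta^\top\zeta\,\dot\Phi+\theta^\top E\,\Psi+\theta^\top X\,\dot\Psi|\le C_R\,\omega^{\kappa+2}.$$

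Regularity, applied column by column, gives $\int\omega^{\kappa+2}\mathrm d\mu\le C_R$. Integrate along a segment in the ball and against $\mu$, then maximize over $\theta$.

(2) Let column $a$ belong to step $k$, and put $\nu=1+|\zeta^\top X_{<a}|$. The sums in (3.3) involve only $X_{<a}$, so $|u_k-u_0|+|v_k-v_0|\le C_R\nu$. The coefficient in $f_a$ is at most $C(1+|u_k\cdot X_a|)$ for a forward column, and at most $C(1+|v_k\cdot X_a|)$ for a backward one. Therefore, for some $\alpha\in\mathbb R^2$,

$$f_a=\zeta\alpha+g,\qquad|\alpha|\le C_R\big(|\zeta^\top X_a|+\nu(1+|X_a|)\big),\qquad|g|\le C_R\,\nu|\alpha|.\tag{3.5}$$

Thus $|\theta\cdot f_a|\le C_R(|\zeta^\top\theta|+\nu)|\alpha|$, and the Cauchy–Schwarz inequality concludes. ∎

## 4 Construction and stability of the dynamics

### 4.1 Well-posedness and stability

**Proposition 4.1.** *Suppose that $|W|\le R$ and that every $\mu_t$ is $R$-regular. Then $\mathcal T$ has a unique fixed point $X$, and $\|X\|\le C_R$. Every path $Y$ with $\|Y\|\le R$ satisfies*

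$$\|X-Y\|\le C_R\,\|\mathcal TY-Y\|.$$

*Proof.* Suppose that $X_{<a}$ has been constructed and is bounded by $C_R$. Then $\beta_a(X)$ is determined and bounded.

For $L<\infty$, the equation for $X_a$ is an explicit recursion over the layers. For $L=\infty$, it is an ODE started at $s=0$ or $s=1$. By Lemma 3.2, its field is continuous, locally Lipschitz and of linear growth in $X_a$. In both cases there is a unique solution, and

$$|X_a(s)|\le C_R+C_R\int_{I_a(s)}|X_a(t)|\,\mathrm dt.$$

Since $I_a(s)$ is contained in $[0,s]$ or in $[s,1]$, Grönwall's lemma gives $\|X_a\|\le C_R$. Induction over the $r$ columns constructs and bounds $X$.

Now write $X-Y=(\mathcal TY-Y)+(\mathcal TX-\mathcal TY)$. Triangularity, Lemma 3.2(1) and the Lipschitz property of $\nabla\mathrm{loss}_i$ give

$$|X_a(s)-Y_a(s)|\le\|\mathcal TY-Y\|+C_R\|X_{<a}-Y_{<a}\|+C_R\int_{I_a(s)}|X_a(t)-Y_a(t)|\,\mathrm dt.\tag{4.1}$$

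Apply Grönwall's lemma and induct on $a$ again. ∎

### 4.2 Identification of the limit

This subsection is not needed for Theorem 1.1. As in [CCM26a, §2], take $N=1$ and no clips. Set $B_k=\xi\cdot\bar b_k$, $\varphi_k=\rho(p_k)$ and $\psi_k=\rho'(p_k)q_k$.

Since $\mathbb E\,\xi\xi^\top=\mathrm{Id}$, the Gram matrix of $\bar X$ is the second-moment matrix of $(H,B)$. Under $\gamma_m$, the projections $z_j^h=u_0\cdot\bar h_j$ and $z_j^b=v_0\cdot\bar b_j$ form two independent centered Gaussian families. Their covariances are $\sigma_u^2\,\mathbb E[H_jH_{j'}]$ and $\sigma_v^2\,\mathbb E[B_jB_{j'}]$. Insert (3.3) into the equation for $\bar X$, integrate by parts in $(u_0,v_0)$, and take the inner product with $\xi$. This gives

$$\partial_sH_k=\sum_{j<k}\mathbb E\big[\sigma_v^2\,\partial_{z_j^b}\varphi_k-\eta_v\varphi_k\varphi_j\big]B_j,\qquad-\partial_sB_k=\sigma_u^2\sum_{j\le k}\mathbb E\big[\partial_{z_j^h}\psi_k\big]H_j-\eta_u\sum_{j<k}\mathbb E[\psi_k\psi_j]H_j.$$

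The boundary values are $H_k(0)=w_{\rm in}\cdot x$ and $B_k(1)=w_{\rm out}\cdot\nabla\mathrm{loss}(\bar y_k)$, with $\bar y_k=\mathbb E[H_k(1)w_{\rm out}]$. This is the limit system of [CCM26a, §2.2] in its explicit linear form.

Conversely, the expectations above are deterministic. By induction on $k$, any square-integrable solution is therefore linear in $w$, and so has the form $\xi^\top X(s)$ with $X$ deterministic. Reading the computation backwards gives $X=\bar X$. This recovers the well-posedness theorem of [CCM26a].

## 5 Quantitative convergence

### 5.1 Consistency of the limit

The following quantity measures how far $\Xi$ is from an isometry with small rows:

$$\varepsilon_\Xi=|\Xi^\top\Xi-\mathrm{Id}|+\Big(\sum_{d=1}^D|\Xi_{d\cdot}|^4\Big)^{1/2}.$$

**Lemma 5.1.** *If $|\Xi|\le R$, then $Y=\Xi\bar X$ satisfies $\|\mathcal T_{\rm ode}Y-Y\|\le C_R\,\varepsilon_\Xi$.*

*Proof.* Multiply the equation for $\bar X$ by $\Xi$ and compare it with $\mathcal T_{\rm ode}Y$. The forward boundary terms agree. The backward ones differ by

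$$W_{\rm out}\big[\nabla\mathrm{loss}_i(\bar W_{\rm out}^\top\Xi^\top\Xi\,\bar h_{k,i}(1))-\nabla\mathrm{loss}_i(\bar W_{\rm out}^\top\bar h_{k,i}(1))\big],$$

which has norm at most $C_R\varepsilon_\Xi$. It remains to show, at each fixed depth, that

$$|F^\pi(\Xi\bar X)-\Xi F^{\gamma_m}(\bar X)|\le C_R\,\varepsilon_\Xi.\tag{5.1}$$

Both terms are bounded by Lemma 3.2(1). If $D<m$, then $\Xi^\top\Xi$ is singular and $\varepsilon_\Xi\ge1$. We may thus assume $D\ge m$.

*From $\pi$ to $\gamma_D$.* Fix $\theta$ and $a$, and let $G(\zeta)=\theta\cdot f_a(Y,\zeta)$. Replace the $2D$ entries of $\zeta\sim\pi$, one at a time, by independent centered Gaussians of the same variance.

By (3.1), an entry of row $d$ acts on $G$ through $z$, with speed $|Y_{d\cdot}|$, and through the linear factor $\theta^\top\zeta$, with speed $|\theta_d|$. That factor can be differentiated only once. By (3.2), the third derivative of $G$ in this entry is therefore at most

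$$C_R\,\big(|\theta_d|+|Y_{d\cdot}|\big)\,|Y_{d\cdot}|^2\,\big(1+|\zeta^\top Y|+|\zeta^\top\theta|\big)^{2\kappa+1}.$$

Expand $G$ to second order in the entry, around 0. The polynomial part has the same expectation before and after the replacement, because the entry is independent of the others and its first two moments are unchanged.

In the remainder, the last bracket is at most its value with the entry set to 0, plus $C_R$ times the modulus of the entry. By (S1), both have bounded moments of every fixed order. Summing over the entries and using Cauchy–Schwarz,

$$|\theta\cdot(F_a^\pi(Y)-F_a^{\gamma_D}(Y))|\le C_R\sum_d\big(|\theta_d|+|Y_{d\cdot}|\big)|Y_{d\cdot}|^2\le C_R\Big(\sum_d|Y_{d\cdot}|^4\Big)^{1/2}\le C_R\,\varepsilon_\Xi.$$

*From $\gamma_D$ to $\gamma_m$.* Take a polar decomposition $\Xi=J(\Xi^\top\Xi)^{1/2}$ with $J^\top J=\mathrm{Id}$. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, we have $|\Xi-J|\le\varepsilon_\Xi$. By (3.1),

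$$f(J\bar X,\zeta)=Jf(\bar X,J^\top\zeta)+(\mathrm{Id}-JJ^\top)\,\zeta\,\Phi,$$

where $\Phi$ depends on $\zeta$ only through $J^\top\zeta$. Under $\gamma_D$, the matrix $J^\top\zeta$ has law $\gamma_m$ and is independent of the centered matrix $(\mathrm{Id}-JJ^\top)\zeta$. Hence $F^{\gamma_D}(J\bar X)=JF^{\gamma_m}(\bar X)$. By Lemma 3.2(1), replacing $J$ by $\Xi$ on both sides costs $C_R\varepsilon_\Xi$. Together with the first step, this proves (5.1). ∎

### 5.2 Concentration estimates

**Lemma 5.2.** *Each of the following holds with probability at least $1-\delta/4$.*

1. *(Embeddings.) $\varepsilon_\Xi\le C\tau/\sqrt D$ and $|\Xi|^2\le C(1+\tau/D)$.*
2. *(Layers.) If the clips are bounded, $\tau\le D$ and $\log L\vee D\le C_0M$, then the empirical laws of all the layers are $C$-regular.*
3. *(Sampling.) If $\tau\le D\le LM$ and $Y$ is a fixed path with $\|Y\|\le R$, then*
$$\|\mathcal T_{\rm net}Y-\mathcal T_{\rm ode}Y\|\le C_R\Big(\frac1L+\sqrt{\frac D{LM}}\Big).$$

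*Proof.* (1) Applied entrywise, (S2) gives $|\Xi^\top\Xi-\mathrm{Id}|\le C(\sqrt{\tau/D}+\tau/D)$ with probability at least $1-\delta/8$. Taking the trace bounds $|\Xi|^2$.

The variable $Z=D\sum_d|\Xi_{d\cdot}|^4$ is a mean of copies of $|\xi|^4$, so $\|Z\|_{L^\tau}\le C\tau^2$ by (S1). By Markov's inequality, $Z\le e^3C\tau^2$ outside an event of probability $e^{-3\tau}\le\delta/8$.

(2) Let $U^\ell,V^\ell\in\mathbb R^{D\times M}$ be the initial weight matrices of layer $\ell$. Since $\kappa=0$, we must bound

$$\frac1M\sum_j|(\zeta^{j,\ell})^\top\theta|^2\le\frac{\|U^\ell\|_{\rm op}^2+\|V^\ell\|_{\rm op}^2}M.$$

Apply (S4) to these $2L$ matrices with $t=\log(16L/\delta)\le CM$.

(3) The two operators have the same boundary terms. Rounding the limits of integration changes the integral of $F^\pi(Y)$ by at most $C_R/L$. What remains in column $a$ is $(LM)^{-1}$ times the sum, over the neurons of the layers in $I_a(s)$, of

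$$Z^{j,\ell}=L\int_{(\ell-1)/L}^{\ell/L}\big[f_a(Y(t),\zeta^{j,\ell})-F_a^\pi(Y(t))\big]\,\mathrm dt.$$

These vectors are independent and centered. By (3.4), (S1) and Jensen's inequality, $\|\theta\cdot Z^{j,\ell}\|_{\psi_1}\le C_R$.

Order the layers in the direction of pass $a$, and let $\Sigma_1,\dots,\Sigma_L$ be the partial sums. Doob's maximal inequality and (S2) give

$$\mathbb P\Big(\max_\ell\theta\cdot\Sigma_\ell\ge x\Big)\le\exp\big(-\lambda x+C_R\lambda^2LM\big)\qquad\text{for }0<\lambda\le\lambda_R,$$

where $\lambda_R>0$ is a constant. Choose $\lambda=\lambda_R\sqrt{D/(LM)}$ and $x=C'_R\sqrt{DLM}$, with $C'_R$ so large that the right side is at most $e^{-4D}/r$.

Take a union bound over the $r$ columns and a $\frac12$-net of the sphere. All the partial sums then have norm at most $2x$, outside an event of probability $5^De^{-4D}\le e^{-2\tau}\le\delta/4$. Divide by $LM$. ∎

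### 5.3 Proofs of Theorems 1.1 and 2.2

Let $Y=\Xi\bar X$. In both theorems, the output error is controlled by $\|X-Y\|$ and $\varepsilon_\Xi$ through the identity

$$y_{k,i}-\bar y_{k,i}=W_{\rm out}^\top\big(h_{k,i}(1)-\Xi\bar h_{k,i}(1)\big)+\bar W_{\rm out}^\top(\Xi^\top\Xi-\mathrm{Id})\,\bar h_{k,i}(1).\tag{5.2}$$

*Proof of Theorem 1.1.* Take $c_2=c_1$, so that $\varepsilon\le1$ and hence $\tau\le D\le LM$.

Condition on a matrix $\Xi$ satisfying Lemma 5.2(1). Then $|W|\le C$, the path $Y$ is fixed with $\|Y\|\le C$, and the law of the neurons is unchanged. So all three conclusions of Lemma 5.2 hold together with probability at least $1-\delta$.

On that event, Proposition 4.1 applies to $\mathcal T_{\rm net}$, whose fixed point $X$ is the ResNet. With Lemma 5.1,

$$\|X-Y\|\le C\|\mathcal T_{\rm net}Y-\mathcal T_{\rm ode}Y\|+C\|\mathcal T_{\rm ode}Y-Y\|\le C\Big(\frac1L+\sqrt{\frac D{LM}}+\frac\tau{\sqrt D}\Big).$$

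Evaluate at $s=\ell/L$ for the hidden states, and use (5.2) for the outputs. ∎

*Proof of Theorem 2.2.* Work on the event of Lemma 5.2(1). There $|\Xi|\le C$, either because $\tau\le1+D$ or because $w$ is bounded. Proposition 4.1 for $\mathcal T_{\rm ode}$ and Lemma 5.1 give $\|X-Y\|\le C\varepsilon_\Xi\le C\tau/\sqrt D$. Conclude with (5.2). ∎

## Appendix A. Extension to plain GD and all shapes

Bounded clips and the shape constraint were used only in Lemma 5.2(2). Both were removed in [CCM26b] up to logarithmic factors, and the idea of grouping layers appears there. To our knowledge, the following statement without logarithms is new.

**Theorem A.1.** *Under Assumption 1, Theorem 1.1 holds without the boundedness of the clips and without the condition $\log L\vee D\le C_0M$.*

*Proof.* Choose $c_2/c_1$ small, so that $\varepsilon$ is small. Put $n=LM$, $\Lambda=\varepsilon^{-1/3}$ and $L_0=\lceil\varepsilon^{4/3}L\rceil$. Split $[0,1]$ into intervals $S$, called *groups*, each made of between $L_0$ and $2L_0-1$ layers. Then:

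- there are at most $D$ groups;
- each group has length $|S|\le3\varepsilon$ and contains $n_S=n|S|\ge\Lambda^2D$ neurons;
- $\Lambda|S|\le3\varepsilon$, unless $S$ is a single layer.

Write $\|\cdot\|_S$ for the root mean square over the neurons $\iota$ of $S$. For a given direction of travel, write $\iota'\prec\iota$ if $\iota'$ lies in a layer of $S$ that is crossed strictly before that of $\iota$.

Condition on $\Xi$ as in Section 5.3. Now let $Y$ be constant on each group, equal to the value $Y^S$ of $\Xi\bar X$ at its left end. Since $\bar X$ is Lipschitz, $\|Y-\Xi\bar X\|\le C\varepsilon$. Lemmas 3.2(1), 5.1 and 5.2(3) give $\|\mathcal T_{\rm net}Y-Y\|\le C\varepsilon$ with probability at least $1-\delta/4$. It suffices to prove (4.1) for the ResNet $X$, with an extra term $C\varepsilon$.

For $\iota$ in $S$, set

$$\omega_\iota=1+|\zeta_\iota^\top Y^S|,\qquad\lambda_\iota=\min(\omega_\iota^{\kappa+1},\Lambda)\ge1,\qquad\chi_\iota=\omega_\iota\mathbf 1\{\omega_\iota^{\kappa+1}>\Lambda\}.$$

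**Step 1. Concentration.** We claim that, with probability at least $1-e^{-2D}\ge1-\delta/4$, the following bounds hold for all groups, both directions, all $\theta$ and all $\alpha_\iota\in\mathbb R^2$:

$$\big\|\lambda_\iota(1+|\zeta_\iota^\top\theta|)\big\|_S\le C,\tag{A.1}$$

$$\sum_S|S|\,\|\chi_\iota\|_S^2\le C\varepsilon^2,\tag{A.2}$$

$$\Big\|\zeta_\iota^\top\sum_{\iota'\prec\iota}\zeta_{\iota'}\alpha_{\iota'}\Big\|_S\le Cn_S\|\alpha_\iota\|_S.\tag{A.3}$$

For (A.1), fix $\theta$ and let $Q_\iota=(1+|\zeta_\iota^\top\theta|)^2$. For a small constant $t_0>0$, the inequality $e^x\le1+xe^x$ and (S1) give

$$\mathbb E\,e^{t_0\lambda_\iota^2Q_\iota/\Lambda^2}\le1+t_0\Lambda^{-2}\,\mathbb E\big[\omega_\iota^{2\kappa+2}Q_\iota e^{t_0Q_\iota}\big]\le1+C\Lambda^{-2}.$$

By Chernoff's bound, (A.1) with a large constant fails with probability at most $e^{-10n_S/\Lambda^2}\le e^{-10D}$. Apply (S3) to the seminorm $\theta\mapsto\|\lambda_\iota\zeta_\iota^\top\theta\|_S$ to cover all $\theta$.

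For (A.2), we have $\mathbb E\,e^{t_0\chi_\iota^2}\le1+\Lambda^{-6}\mathbb E[\omega_\iota^{6\kappa+6}e^{t_0\omega_\iota^2}]\le1+C\varepsilon^2$. Chernoff's bound over all $n$ neurons gives failure probability at most $e^{-10n\varepsilon^2}\le e^{-10D}$.

For (A.3), note first that (A.1) and Cauchy–Schwarz imply, for any set $A$ of neurons of $S$,

$$\Big|\sum_{\iota\in A}\zeta_\iota\alpha_\iota\Big|\le Cn_S\|\alpha_\iota\|_S.\tag{A.4}$$

Fix unit vectors $\alpha,\alpha'\in\mathbb R^{2n_S}$ and consider $\sum_\iota(\zeta_\iota\alpha'_\iota)\cdot\Sigma_\iota$, where $\Sigma_\iota=\sum_{\iota'\prec\iota}\zeta_{\iota'}\alpha_{\iota'}$. On the event (A.1), this sum is unchanged if each $\Sigma_\iota$ is multiplied by $\mathbf 1\{|\Sigma_\iota|\le C\sqrt{n_S}\}$.

The modified sum is a martingale with conditionally subgaussian increments and total variance proxy $Cn_S$. It exceeds a large multiple of $n_S$ with probability at most $e^{-20n_S}$. A union bound over the $9^{4n_S}$ pairs in (S3) gives (A.3). Summing the failure probabilities over groups and directions proves the claim.

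**Step 2. A priori bounds.** Let $X^\iota$ be the history at the layer of $\iota$. Let $X^S_a$ be the value of $X_a$ at the endpoint where pass $a$ enters $S$, and set

$$o_a=\sup_{s\in\bar S}|X_a(s)-X_a^S|+\|\zeta_\iota^\top(X_a^\iota-X_a^S)\|_S.$$

We show by induction on $a$ that $|X_a^S|\le C$ and $o_a\le C|S|$ for all groups.

Write $f_a(X^\iota,\zeta_\iota)=\zeta_\iota\alpha_\iota+g_\iota$ as in (3.5). The induction hypothesis and (A.1) give $\|\nu_\iota\|_S\le C$, and hence

$$\|\alpha_\iota\|_S\le C(1+|X_a^S|+o_a),\qquad\sum_\iota|g_\iota|\le Cn_S\|\alpha_\iota\|_S.$$

The increments of $X_a$ in $S$ are partial sums of $(\zeta_\iota\alpha_\iota+g_\iota)/n$. Bound the first part of $o_a$ using (A.4). Bound the second using (A.3), together with (A.1) applied to each vector $g_{\iota'}$ separately. This gives

$$o_a\le C|S|(1+|X_a^S|+o_a).$$

Since $|S|\le3\varepsilon$ is small, $o_a\le C|S|(1+|X_a^S|)$. The discrete Grönwall lemma over the groups completes the induction.

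**Step 3. Stability.** Fix $a$ and discard the later columns. Put $\Delta_\iota=|X^\iota-Y^S|+|\zeta_\iota^\top(X^\iota-Y^S)|$. Either $S$ is a single layer and $X^\iota=X^S$, or $\Lambda|S|\le3\varepsilon$. In both cases, (A.1) and Step 2 give

$$\|\lambda_\iota\Delta_\iota\|_S\le C|X^S-Y^S|+C\varepsilon.$$

By linear growth, a coefficient changes by at most $C(\omega_\iota+\Delta_\iota)$ between $Y^S$ and $X^\iota$. It also changes by at most $C\omega_\iota^{\kappa+1}\Delta_\iota$: use (3.2) if $\Delta_\iota\le1$, and the previous bound otherwise. So it changes by at most $C(\lambda_\iota\Delta_\iota+\chi_\iota)$. The same quantity bounds $\omega_\iota|X^\iota-Y^S|$. Then (3.1) yields

$$\big|\theta\cdot\big(f_a(X^\iota,\zeta_\iota)-f_a(Y^S,\zeta_\iota)\big)\big|\le C\big(\omega_\iota+\Delta_\iota+|\zeta_\iota^\top\theta|\big)\big(\lambda_\iota\Delta_\iota+\chi_\iota\big).$$

The first bracket has bounded $\|\cdot\|_S$-norm. By Cauchy–Schwarz, any set of layers of $S$ contributes to $(\mathcal T_{\rm net}X-\mathcal T_{\rm net}Y)_a$ at most

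$$C|S|\big(|X^S-Y^S|+\varepsilon+\|\chi_\iota\|_S\big).$$

Sum over the groups that meet $I_a(s)$. The terms in $\chi$ total at most $C\varepsilon$, by (A.2) and Cauchy–Schwarz. Step 2 gives $|S||X^S-Y^S|\le\int_S|X-Y|\,\mathrm dt+C\varepsilon|S|$. For the one group that may lie only partly in $I_a(s)$, use instead $|S||X^S-Y^S|\le C\varepsilon$. This proves (4.1) with an extra term $C\varepsilon$, and we conclude as in Section 5.3. ∎

The form of the coefficients entered only through Lemma 3.1 and (3.5). These also hold for coefficients $\mathrm{cl}(\rho'(p)q)$, so Theorem A.1 covers that placement of the clips as well.
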